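# Superiorization on Common Fixed Point Sets: Conditions on the Strings and on the Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the superiorized dynamic string-averaging method for a continuous convex function on the nonempty common fixed point set of finitely many nonexpansive mappings in a Hilbert space. The string lengths and the subgradients used are bounded, and the weights are bounded away from zero. For uniformly attracting mappings and summable step sizes, Zaslavski proved that the residuals tend to zero and that the iterates have a minimizing subsequence or are eventually strictly Fejér monotone. We weaken both assumptions. The first is replaced by an algebraic condition on the strings, which allows arbitrary nonexpansive mappings and is also necessary when the strings are periodic. Under this condition, the step sizes need only tend to zero, provided that the iterates are bounded and that either all the mappings are gradient mappings, such as projections, or the strings and weights are periodic. No regularity of the constraints is assumed. In general, summability cannot be weakened: every nonsummable sequence of step sizes in $(0,1]$ fails for some strings, a linear objective and at most five firmly nonexpansive mappings.

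## 1. Introduction

Ostrowski [13] showed that summable errors do not affect the convergence of the iterates of a strict contraction. Butnariu, Reich and Zaslavski [6] obtained a counterpart for nonexpansive mappings whose exact iterates converge. Superiorization exploits this stability: it perturbs a feasibility-seeking algorithm on purpose, in order to reduce an objective function.

String-averaging was introduced in [7], and its version with variable strings and weights in [8]. For projections onto a boundedly regular family of convex sets, Censor and Zaslavski [10] proved that the superiorized method either solves the constrained minimization problem or is eventually strictly Fejér monotone with respect to its solution set. Zaslavski [19, Theorem 5] obtained such an alternative for common fixed point problems without bounded regularity, and showed that the residuals tend to zero. His proof needs summable step sizes and a uniform attraction property (A1) of every mapping. Reflections and rotations do not have this property.

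Barshad and Censor have since treated inconsistent problems [1,3] and infinite families of operators [2], again with summable perturbations. In [1,3], merely nonexpansive mappings are admitted if each string-averaging operator is averaged with the identity. The limit is then a common fixed point of the string-averaging operators, and need not be fixed by the given mappings. Nonsummable step sizes were studied in [9] for projections under bounded regularity.

Our main result, Theorem 5, contains [19, Theorem 5] and extends it in two directions.

- **The mappings.** Property (A1) may fail for some or all of the mappings, provided that the strings satisfy a condition (C). When all the mappings have (A1), this is exactly the covering condition of [19]. One could also enforce (A1) by averaging each mapping with the identity, but this changes the algorithm. Condition (C) concerns the algorithm as given.
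- **The step sizes.** For bounded iterates, step sizes tending to zero suffice in two cases: gradient mappings with variable strings, and general mappings with periodic strings and weights. The first case rests on a dimension-free polynomial bound for the residual of the last iterate (Theorem 3). For cyclic projections onto subspaces, bounds of this type are given in [14]. We know of no earlier one for general convex sets and variable strings.

Theorem 6 shows that (C) is necessary for periodic strings, and that the step-size condition in each of the three cases of Theorem 5 is necessary for that class of problems.

Several ideas come from elsewhere. The use of uniform convexity in Lemma 2 goes back to Krasnosel'skii [12]. Our congruences are a one-sided analogue of Stallings foldings [16]. Theorem 2 uses prefix codes [5] and parallels the Kawada–Itô conditions for random walks on compact groups [11]. In Theorem 3, earlier iterates serve as comparison points, as in [15], and the resulting recursion is of hole-filling type [18].

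## 2. Common Fixed Point Problems and Collapsing Blocks

Let $X$ be a real Hilbert space with identity operator $I$, and let $B(z,M)$ denote a closed ball. Let $P_1,\dots,P_m:X\to X$ be nonexpansive, with
$$F=\bigcap_{i=1}^m \operatorname{Fix}(P_i)\neq\varnothing .$$
The *residual* $r(x)=\max_i\|x-P_ix\|$ is a 2-Lipschitz function.

Fix a possibly empty set $A\subset\{1,\dots,m\}$. We impose the following property of [19] only for $i\in A$.

**(A1)** Given $M,\varepsilon>0$, there is $\delta>0$ such that $\|P_ix-z\|\le\|x-z\|-\delta$ whenever $x,z\in B(0,M)$, $P_iz=z$ and $\|x-P_ix\|\ge\varepsilon$.

A family of mappings satisfying these assumptions is called *$A$-admissible*. Firmly nonexpansive mappings, that is, mappings $(I+T)/2$ with $T$ nonexpansive, have (A1). They include projections onto closed convex sets.

A *string* is a finite sequence $t=(t_1,\dots,t_n)$ of indices in $\{1,\dots,m\}$, and $P[t]=P_{t_n}\cdots P_{t_1}$. We allow the empty string $o$, with $P[o]=I$. Concatenation is written $uv$, so that $P[uv]=P[v]P[u]$. We call $u$ a *prefix* of $uv$.

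Fix $\Delta\in(0,1]$ and a natural number $\bar q$. Let $\mathcal M_*$ consist of the pairs $(\Omega,w)$ in which $\Omega$ is a nonempty set of strings of length at most $\bar q$, and $w:\Omega\to[\Delta,1]$ has sum 1. A *control* is a sequence $\{(\Omega_k,w_k)\}_{k\ge1}\subset\mathcal M_*$. It defines the nonexpansive mappings
$$S_k=\sum_{t\in\Omega_k}w_k(t)P[t].$$
An *orbit starting at time* $j\ge0$ is a sequence $\{y_k\}_{k\ge j}$ with $y_k=S_ky_{k-1}$ for $k>j$. Its distance to each point of $F$ is nonincreasing.

A *right congruence* is an equivalence relation on strings such that $u\sim v$ implies $us\sim vs$ for every string $s$. For a *block* $(\Omega_1,\dots,\Omega_N)$, put
$$W_0=\{o\},\qquad W_j=\{ut:u\in W_{j-1},\ t\in\Omega_j\}.$$
The *congruence of the block* is the smallest right congruence satisfying:

**(R1)** $u\sim v$ whenever $u,v\in W_j$ for the same $j\le N$;

**(R2)** $ui\sim u$ whenever $i\in A$ and $ui$ is a prefix of a string in $W_N$.

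The block is *collapsing* if $uq\sim u$ for all $u\in W_N$ and all indices $q$. This notion depends only on the strings and on $A$. Our condition on the control is the following.

**(C)** There is a natural number $\bar N$ such that $(\Omega_{j+1},\dots,\Omega_{j+\bar N})$ is collapsing for every $j\ge0$.

**Lemma 1.**

1. *If some $u\in W_k$, $0\le k\le N$, satisfies $uq\sim u$ for all indices $q$, then the block is collapsing.*
2. *A block containing a collapsing block of consecutive terms is collapsing.*
3. *Every index occurs in a collapsing block. If $A=\{1,\dots,m\}$, then every block in which all indices occur is collapsing.*

**Proof.** In the first assertion, induction on length gives $us\sim u$ for every string $s$. Choose $s$ with $us\in W_N$. Every $v\in W_N$ satisfies $v\sim us\sim u$, and so $vq\sim uq\sim u\sim v$.

For the second, let $(\Omega_{j+1},\dots,\Omega_k)$ be collapsing and fix $u_0\in W_j$. The relation between $u$ and $v$ defined by $u_0u\sim u_0v$ is a right congruence satisfying (R1) and (R2) for the smaller block. Hence some string $u_0u\in W_k$ satisfies the hypothesis of the first assertion.

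For the third, if $q$ does not occur in the block, then equivalent strings contain $q$ equally often, so $uq\not\sim u$. If $A=\{1,\dots,m\}$, then by (R2) every prefix of a string in $W_N$ is equivalent to $o$. If $q$ occurs, some such prefix has the form $vq$, and $oq\sim vq\sim o$. Now apply the first assertion with $u=o$. Lemma 1 is proved.

**Lemma 2.** *Let $z\in F$, let $M,\varepsilon>0$ and let $N$ be a natural number. There is $\delta>0$ such that, for every control whose block $(\Omega_1,\dots,\Omega_N)$ is collapsing and every orbit with*
$$y_0\in B(z,M),\qquad \|y_0-z\|^2-\|y_N-z\|^2\le\delta,$$
*we have $r(y_N)\le\varepsilon$.*

**Proof.** Otherwise there are such orbits $y^n_0,\dots,y^n_N$, corresponding to numbers $\delta_n\to0$, with $r(y_N^n)>\varepsilon$. There are finitely many blocks of length $N$, so we may assume that the block is independent of $n$. The weights $w_j^n$ may vary.

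Write $u\approx v$ if $\|P[u]y_0^n-P[v]y_0^n\|\to0$. By nonexpansiveness, this is a right congruence. We show that it satisfies (R1) and (R2).

For $j=1,\dots,N$,
$$\|y_j^n-z\|^2+\sum_{t\in\Omega_j} w^n_j(t)\|P[t]y^n_{j-1}-y^n_j\|^2=\sum_{t\in\Omega_j} w^n_j(t)\|P[t]y^n_{j-1}-z\|^2\le\|y^n_{j-1}-z\|^2 .$$
Thus $\|P[t]y^n_{j-1}-y^n_j\|\le(\delta_n/\Delta)^{1/2}$ for $t\in\Omega_j$. By induction on $j$,
$$\|P[u]y_0^n-y_j^n\|\le j(\delta_n/\Delta)^{1/2},\qquad u\in W_j. \tag{1}$$
This gives (R1).

Let $i\in A$ and let $ui$ be a prefix of $v\in W_N$. Then
$$\|y_0^n-z\|\ge\|P[u]y_0^n-z\|\ge\|P_iP[u]y_0^n-z\|\ge\|P[v]y_0^n-z\|.$$
By (1) and $\delta_n\to0$, the difference of the outer terms tends to zero. Hence (A1) yields $ui\approx u$, which is (R2).

Since the block is collapsing, $r(P[u]y_0^n)\to0$ for $u\in W_N$. By (1), $r(y_N^n)\to0$, a contradiction. Lemma 2 is proved.

The converse uses the Kirszbraun–Valentine theorem [17]: a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

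**Lemma 3.** *Let $\Lambda$ be a nonempty countable set, and let $\{e_s\}_{s\in\Lambda}$ be the standard basis of $\ell^2(\Lambda)$. Let $\tau_1,\dots,\tau_m$ be partially defined mappings of $\Lambda$ into itself, with $\tau_i$ the identity on its domain for $i\in A$. Then there is an $A$-admissible family $P_i:\ell^2(\Lambda)\to B(0,1)$ such that $P_i0=0$, $P_ie_s=e_{\tau_i(s)}$ if $\tau_i(s)$ is defined, and $P_ie_s=0$ otherwise.*

**Proof.** For $i\in A$, take the projection onto the unit ball of the closed span of $\{e_s:s\in\operatorname{dom}\tau_i\}$. For $i\notin A$, the prescribed mapping of $\{0\}\cup\{e_s:s\in\Lambda\}$ is nonexpansive, since distinct basis vectors are at distance $\sqrt2$, the largest distance in this set. Extend it to the whole space and compose with the projection onto $B(0,1)$. Lemma 3 is proved.

The next result extends [19, Theorem 3] and gives its converse.

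**Theorem 1.** *A control satisfies (C) if and only if the following holds: for every $A$-admissible family in a Hilbert space, every $z\in F$ and all $M,\varepsilon>0$, there is $Q$ such that every orbit starting in $B(z,M)$, at any time, has at most $Q$ terms with $r(y_k)>\varepsilon$.*

*If $\{\Omega_k\}$ is periodic and (C) fails, then there are an $A$-admissible family with ranges in the unit ball and an orbit with $r(y_k)\ge1$ for all $k\ge0$.*

**Proof.** Assume (C), and take $\delta$ from Lemma 2 with $N=\bar N$. For an orbit starting at time $j$ in $B(z,M)$,
$$\sum_{k\ge j+\bar N}\big(\|y_{k-\bar N}-z\|^2-\|y_k-z\|^2\big)\le \bar NM^2 .$$
Thus any integer $Q\ge\bar N+\bar NM^2/\delta$ is suitable.

Now consider a block of length $N$ that is not collapsing. Let $\Lambda$ be the set of classes $[u]$ of its congruence. For $i\notin A$, put $\tau_i[u]=[ui]$. For $i\in A$, put $\tau_i[u]=[u]$ if $ui\sim u$, and leave it undefined otherwise. Apply Lemma 3.

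By (R2), $P[u]e_{[o]}=e_{[u]}$ for every prefix $u$ of a string in $W_N$. By (R1), the orbit of $e_{[o]}$ through the block is therefore $y_k=e_{[u]}$, $u\in W_k$, whatever the weights. By Lemma 1, $uq\not\sim u$ for some $q$. Then $P_qy_k$ is zero or a different basis vector. Hence $r(y_k)\ge1$ for $k=0,\dots,N$.

If (C) fails, the control contains such blocks of every length. Applying Lemma 3 to the disjoint union of their sets $\Lambda$ gives a single family for which no $Q$ exists.

Finally, if $\{\Omega_k\}$ is periodic and (C) fails, then by Lemma 1 no initial block is collapsing. The congruences of the initial blocks increase, and their union is a right congruence. Any finitely many of its relations hold in one initial block. The same construction, applied to this union, gives $r(y_k)\ge1$ for all $k$. Theorem 1 is proved.

For fixed strings and arbitrary nonexpansive mappings, (C) becomes a finite test.

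**Theorem 2.** *Let $A=\varnothing$ and $\Omega_k=\Omega$ for all $k$. Let $U$ be the smallest set of strings that contains $\Omega$ and is closed under the rule $u,uv\in U\Rightarrow v\in U$. Then (C) holds if and only if:*

*(i) $U$ contains the one-term strings $(1),\dots,(m)$;*

*(ii) there are no prime $p$ and integers $c_1,\dots,c_m$ such that $c(t):=\sum_jc_{t_j}\equiv1\pmod p$ for all $t\in\Omega$.*

**Proof.** Assume (i) and (ii). Consider the union of the congruences of the initial blocks, and let $s_k$ be the class containing $W_k$. Strings act on classes by $[u]\cdot v=[uv]$.

Call $v$ a *shift* if there is an integer $c$ such that $s_k\cdot v=s_{k+c}$ for all large $k$. Every $t\in\Omega$ is a shift with $c=1$. If $u$ and $uv$ are shifts with integers $c$ and $c'$, then $v$ is a shift with $c'-c$. By (i), each index $i$ is a shift with some integer $c_i$.

The set
$$H=\{d\in\mathbb Z:s_{k+d}=s_k\text{ for all large }k\}$$
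is a subgroup of $\mathbb Z$, and it contains $c(t)-1$ for all $t\in\Omega$. By (ii), it is not contained in $p\mathbb Z$ for any prime $p$, so $H=\mathbb Z$. Consequently, $s_k\cdot i=s_k$ for all $i$ and some $k$. These finitely many relations hold in one initial block, and Lemma 1 gives (C).

Suppose that $(q)\notin U$. Let $\Gamma$ consist of the nonempty strings in $U$ that have no nonempty proper prefix in $U$. No member of $\Gamma$ is a proper prefix of another. By induction on length, every member of $U$ is a concatenation of members of $\Gamma$.

Let $\Lambda$ consist of $o$ and the proper prefixes of members of $\Gamma$. Put $\tau_i(s)=o$ if $si\in\Gamma$ and $\tau_i(s)=si$ if $si\in\Lambda$. Otherwise leave $\tau_i(s)$ undefined. The mappings of Lemma 3 satisfy $P[t]e_o=e_o$ for all $t\in\Omega$, while $P_qe_o\ne e_o$. By Theorem 1, (C) fails.

Suppose that (ii) fails. Let $P_i$ be the rotation of $\mathbb R^2$ through $2\pi c_i/p$. Then every $S_k$ is the rotation through $2\pi/p$, and $r$ is a positive constant on the unit circle. Again (C) fails. Theorem 2 is proved.

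**Example 1.** Let $m=2$, $A=\varnothing$ and $\Omega=\{(1,2),(1,2,1),(2,2)\}$. Cancellation of prefixes produces $(1)$ and then $(2)$. The congruences $c_1+c_2\equiv2c_1+c_2\equiv2c_2\equiv1$ are inconsistent modulo every prime. Thus (C) holds for
$$\tfrac13\big(P_2P_1+P_1P_2P_1+P_2^2\big).$$
It fails for the reversed strings $(2,1),(1,2,1),(2,2)$, since none of them is a prefix of another.

**Example 2.** Let $A=\varnothing$. A fixed set $\Omega$ satisfying (C) has at least $m+1$ strings. Indeed, by (i), the vectors counting the indices in its strings generate $\mathbb Z^m$. If there were at most $m$ of them, they would form a basis, contrary to (ii).

With variable strings, two per iteration suffice. Repeat periodically $\Omega_1=\{(1),(1,1)\}$ and $\Omega_j=\{(1),(j)\}$, $j=2,\dots,m$. Then (R1) implies $(1,j)\sim(1)$ for every $j$, and Lemma 1 gives (C).

## 3. The Last Iterate of the Dynamic String-Averaging Method

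Theorem 1 bounds the number of large residuals but not the times at which they occur. For nonsummable perturbations we need to bound these times as well.

We call $P_i$ a *gradient mapping* if $P_i=I-\nabla\varphi_i$, where $\varphi_i$ is convex and differentiable and $\nabla\varphi_i$ is $\beta$-Lipschitz for some $\beta\in[1,2)$. Proximal mappings are of this form, with $\varphi_i$ a Moreau envelope. So are relaxed projections onto closed convex sets $C_i$, with $\varphi_i=\frac{\lambda_i}2\operatorname{dist}(\cdot,C_i)^2$ and $0<\lambda_i<2$.

**Theorem 3.** *Let all the $P_i$ be gradient mappings with a common constant $\beta$. Assume that every index occurs in every block of $\bar N$ consecutive terms of the control. Put*
$$\gamma=2-\beta,\qquad \theta=\frac{\gamma^2\Delta}{48\bar N^3\bar q^3},\qquad C_0=\frac{6\bar N\bar q}{\sqrt{\gamma\Delta}} .$$
*Then every orbit starting at time $j$ satisfies*
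$$r(y_{j+k})\le C_0(k+1)^{-\theta}\|y_j-z\|,\qquad z\in F,\ k\ge0 .$$

**Proof.** We may assume that $j=0$ and that $\min\varphi_i=0$, the minimum being attained exactly on $\operatorname{Fix}(P_i)$. For $\varphi=\varphi_i$ we use the standard inequality [4, Theorem 18.15]
$$\varphi(\xi)\ge\varphi(x)+\langle\nabla\varphi(x),\xi-x\rangle+\tfrac1{2\beta}\|\nabla\varphi(x)-\nabla\varphi(\xi)\|^2. \tag{2}$$
Taking a minimizer for $x$ gives
$$\|\nabla\varphi(\xi)\|^2\le2\beta\varphi(\xi)\le4\varphi(\xi). \tag{3}$$
Hence $\sqrt{\varphi+\varepsilon}$ is 1-Lipschitz for each $\varepsilon>0$, and so is $\sqrt\varphi$.

Put $g=\nabla\varphi(x)$ and $h=\nabla\varphi(\xi)$. By (2) and (3),
$$\begin{aligned}
\|P_ix-\xi\|^2-\|x-\xi\|^2&\le2\varphi(\xi)-2\varphi(x)+\|g\|^2-\beta^{-1}\|g-h\|^2\\
&\le2\varphi(\xi)-2\varphi(x)+(1-\beta^{-1})\|g\|^2+2\beta^{-1}\|g\|\|h\|\\
&\le2\varphi(\xi)-2\gamma\varphi(x)+4\sqrt{\varphi(x)\varphi(\xi)}\\
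&\le-\gamma\varphi(x)+6\gamma^{-1}\varphi(\xi).
\end{aligned}\tag{4}$$
Here $\xi$ is arbitrary and need not be a fixed point.

Write $N=\bar N$ and $\Phi=\max_i\varphi_i$, and let
$$d=\sum_{k=1}^N\sum_{t\in\Omega_k}w_k(t)\sum_{ui\text{ a prefix of }t}\varphi_i(P[u]y_{k-1}).$$
Summing (4) along the strings and using the convexity of the squared norm, we obtain
$$\|y_N-\xi\|^2\le\|y_0-\xi\|^2-\gamma d+6\gamma^{-1}N\bar q\,\Phi(\xi).$$

Put $\eta=(d/\Delta)^{1/2}$. Every value $\varphi_i(P[u]y_{k-1})$ occurring in $d$ is at most $\eta^2$. By (3), each application of a mapping in these $N$ iterations moves its argument by at most $2\eta$. All these arguments therefore lie within $2(N\bar q-1)\eta$ of $y_0$. Since every index occurs and $\sqrt{\varphi_i}$ is 1-Lipschitz, $\sqrt{\Phi(y_0)}\le2N\bar q\eta$.

Set $\alpha=\gamma\Delta/(4N^2\bar q^2)$ and $K=1/(2\theta)$. The preceding argument applies to every block of $N$ iterations. With $g_s=\Phi(y_{sN})$, it gives
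$$\|y_{(s+1)N}-\xi\|^2\le\|y_{sN}-\xi\|^2-\alpha g_s+\alpha K\Phi(\xi),\qquad s\ge0,\ \xi\in X. \tag{5}$$

Fix $n\ge0$, and put $E_p=g_{n-p+1}+\dots+g_n$ for $1\le p\le n+1$. Summing (5) with $\xi=z$ gives $\alpha E_{n+1}\le\|y_0-z\|^2$. For $2\le p\le n+1$, sum (5) over $s=n-p+1,\dots,n$ with $\xi=y_{(n-p+1)N}$. This gives
$$E_p\le Kp\,g_{n-p+1}=Kp\,(E_p-E_{p-1}).$$
Thus $E_{p-1}\le(1-1/(Kp))E_p$. Since $\sum_{p=2}^{n+1}1/p\ge\ln((n+2)/2)$, it follows from (3) that
$$r(y_{nN})^2\le4E_1\le\frac4\alpha\Big(\frac{2}{n+2}\Big)^{1/K}\|y_0-z\|^2 .$$

For $k=nN+i$ with $0\le i<N$, apply this estimate to the orbit starting at $y_i$. Since $n+2\ge(k+1)/N$ and $(2N)^{1/K}\le2$,
$$r(y_k)^2\le 8\alpha^{-1}(k+1)^{-2\theta}\|y_0-z\|^2 .$$
Finally, $8/\alpha\le C_0^2$. Theorem 3 is proved.

Inequalities (3) and (4), with $\xi$ a fixed point in (4), also show that gradient mappings have (A1). For them we may take $A=\{1,\dots,m\}$, and (C) is then the assumption on the control made in Theorem 3.

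**Theorem 4.** *Let the family be $A$-admissible, and let the control $\{(\Omega_k,w_k)\}$ be periodic and satisfy (C). For all $z\in F$ and $M,\varepsilon>0$, there is $n$ such that every orbit starting in $B(z,M)$ at any time $j$ satisfies $r(y_k)\le\varepsilon$ for all $k\ge j+n$.*

**Proof.** Let $N\ge\bar N$ be a multiple of the period. By Lemma 1, all blocks of $N$ consecutive terms are collapsing. Take $\delta$ from Lemma 2, and take an integer $Q$ from Theorem 1 with $\delta/(2MN\bar q)$ in place of $\varepsilon$.

By periodicity and nonexpansiveness, $d_k=\|y_{k+N}-y_k\|$ is nonincreasing. Repeated use of $\|P_ix-y_k\|\le\|x-y_k\|+r(y_k)$ gives $d_k\le N\bar q\,r(y_k)$. Hence $d_k\le\delta/(2M)$ for all $k\ge j+Q$. For these $k$,
$$\|y_k-z\|^2-\|y_{k+N}-z\|^2\le2Md_k\le\delta,$$
and Lemma 2 gives $r(y_{k+N})\le\varepsilon$. Theorem 4 is proved.

## 4. Superiorization

Let $f:X\to\mathbb R$ be convex and continuous, and put $\inf(f,F)=\inf\{f(x):x\in F\}$. The problem is to minimize $f$ over $F$. Given a control, positive step sizes $a_k$ and $x_0\in X$, the algorithm is
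$$l_k\in\partial f(x_{k-1}),\qquad x_k=S_k(x_{k-1}-a_kl_k),\qquad k\ge1. \tag{6}$$
Up to the numbering of $a_k$ and $l_k$, this is the algorithm of [19].

**Theorem 5.** *Let the family be $A$-admissible, let the control satisfy (C), and let $\{x_k\}$ satisfy (6) with $\|l_k\|\le L$ for all $k$. Assume one of the following:*

*(S) $\sum_ka_k<\infty$;*

*(G) $a_k\to0$, $\{x_k\}$ is bounded and all the $P_i$ are gradient mappings;*

*(P) $a_k\to0$, $\{x_k\}$ is bounded and $\{(\Omega_k,w_k)\}$ is periodic.*

*Then*
$$\lim_{k\to\infty}\|x_k-P_qx_k\|=0,\qquad q=1,\dots,m, \tag{7}$$
*and, with $\mu=\liminf_{k\to\infty} f(x_k)$, exactly one of the following holds:*

*(a) $\mu=\inf(f,F)$, and a subsequence of $\{x_k\}$ converges weakly to a minimizer of $f$ over $F$;*

*(b) $\mu>\inf(f,F)$, $\sum_ka_k<\infty$, and for all $c\in\mathbb R$ and $\delta>0$ with $c+\delta<\mu$ there is $k_0$ such that*
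$$\|x_k-x\|^2\le\|x_{k-1}-x\|^2-2\delta a_k \tag{8}$$
*for all $k\ge k_0$ and all $x\in F$ with $f(x)\le c$.*

*If $\sum_ka_k<\infty$, the whole sequence converges weakly to a point of $F$. If (G) holds and $a_k=O(k^{-s})$ with $0<s\le1$, then $r(x_k)=O(k^{-s\theta/(1+\theta)})$, where $\theta$ is as in Theorem 3.*

**Remark 1.** In [19], every string contains an index $i$ with $P_i(X)\subset B(0,M)$, and $f$ is Lipschitz on $B(0,3M+1)$. Then $F\subset B(0,M)$, and $\|P[t]x-z\|\le2M$ for all $x\in X$, all $z\in F$ and all strings $t$ used. Hence $\|x_k\|\le3M$ for $k\ge1$ and $\{l_k\}$ is bounded, whatever the step sizes.

Thus our boundedness assumptions hold in that setting. By Lemma 1, [19, Theorem 5] follows from case (S) with $A=\{1,\dots,m\}$. In (b), take $c=\inf(f,F)+\delta_0$ and $\delta=\delta_0/2$ with $\delta_0>0$ small.

**Theorem 6.** *Let $\{a_k\}\subset(0,1]$.*

*(i) If $\{\Omega_k\}$ is periodic and (C) fails, then (7) fails for $f=0$, some $x_0$ and some $A$-admissible family with bounded ranges.*

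*(ii) If $a_k\not\to0$, then (7) fails for two projections in $\mathbb R^2$, one fixed string, a linear $f$ and $x_0=0$.*

*(iii) If $a_k\to0$ and $\sum_ka_k=\infty$, then (7) fails for five firmly nonexpansive mappings in a separable Hilbert space, a continuous linear $f$, $x_0=0$ and a control in which each $\Omega_k$ consists of one string that has length at most 6 and contains every index.*

*In (ii) and (iii), all the assumptions of [19, Theorem 5] other than summability hold.*

Consequently, a sequence of step sizes in $(0,1]$ guarantees (7) for all problems of the class considered in [19] if and only if it is summable. It does so for all such problems with gradient mappings, or for all such problems with periodic controls, if and only if it tends to zero.

## 5. An Auxiliary Result

The next lemma provides a vector which one string leaves almost unchanged, but which other strings carry to a point with a large residual. For $j\ge1$, put
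$$n_j=2^{j+7},\qquad \omega_j=\frac{\pi}{2n_j}.$$

**Lemma 4.** *Let $J\ge1$, and let $u_0,\dots,u_J$ be an orthonormal basis of $\mathbb R^{J+1}$. There are linear mappings $T_1,T_2$, firmly nonexpansive together with their adjoints, for which $D=T_2^*T_2T_1^*T_1$ has the following properties:*

1. *$\|D\|\le\cos^2\omega_J$ and $Du_J=(\cos^2\omega_J)u_J$;*
2. *some product $G$ of fewer than $2n_J$ factors, each equal to $T_1D$ or $T_2D$, satisfies $\|Gu_J-u_0\|\le1/8$;*
3. *$\|x-T_1x\|\ge|\langle x,u_0\rangle|\sin\omega_1$ for all $x$.*

**Proof.** For $1\le j\le J$, let $\Pi_j=\operatorname{span}\{u_{j-1},u_j\}$. Let $R_j$ be the rotation of $\Pi_j$ through $\omega_j$, oriented so that $R_j^{n_j}u_j=u_{j-1}$.

The planes with odd $j$ are mutually orthogonal. Let $T_1$ equal
$$(\cos\omega_j)R_j=(I+R_j^2)/2$$
on each of them, and the identity on the orthogonal complement of their sum. Define $T_2$ in the same way with even $j$. These mappings and their adjoints are averages of $I$ and an orthogonal operator, so they are firmly nonexpansive.

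The operator $D$ is diagonal. Its eigenvalue at $u_i$ is the product of $\cos^2\omega_j$ over the one or two planes $\Pi_j$ containing $u_i$. This proves the first property. The third holds because $\Pi_1$ and its orthogonal complement are invariant under $T_1$, and $I-T_1$ multiplies lengths in $\Pi_1$ by $\sin\omega_1$.

Let $V_j=T_1D$ for odd $j$ and $V_j=T_2D$ for even $j$. The plane $\Pi_j$ is invariant under $V_j$. Since consecutive angles differ by a factor of 2, both eigenvalues of $D$ on $\Pi_j$ lie in $[1-5\omega_j^2,1]$. Hence $\|V_j-R_j\|\le6\omega_j^2$ on $\Pi_j$. All these operators have norm at most 1, so
$$\|V_j^{n_j}u_j-u_{j-1}\|\le6n_j\omega_j^2\le15/n_j .$$
The product $G=V_1^{n_1}\cdots V_J^{n_J}$ therefore satisfies $\|Gu_J-u_0\|\le\sum_j15/n_j<1/8$. Lemma 4 is proved.

## 6. Proof of Theorem 5

Fix $z\in F$. If $\{y_i\}$ is the orbit starting from $x_{k-n}$ at time $k-n$, then (6) and nonexpansiveness give
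$$\|x_k-y_k\|\le L\sum_{i=k-n+1}^ka_i . \tag{9}$$
For fixed $n$, the right-hand side tends to zero as $k\to\infty$.

Assume (S). Since $\|x_k-z\|\le\|x_{k-1}-z\|+La_k$, the sequence $\|x_k-z\|$ converges. In particular, $\{x_k\}$ is bounded. For the comparison orbits in (9) with $n=\bar N$, we obtain
$$\|x_{k-\bar N}-z\|^2-\|y_k-z\|^2\to0 .$$
Lemma 2 and (9) now give (7).

Assume (G) or (P), and choose $M$ with $\{x_k\}\subset B(z,M)$. Let $\varepsilon>0$. By Theorem 3 or Theorem 4, there is $n$ such that the comparison orbit in (9) satisfies $r(y_k)\le\varepsilon$ for every $k\ge n$. Therefore $\limsup_kr(x_k)\le\varepsilon$, and (7) follows.

Under (G) we have, more precisely,
$$r(x_k)\le C_0M(n+1)^{-\theta}+2L\sum_{i=k-n+1}^ka_i,\qquad 1\le n\le k .$$
If $a_k=O(k^{-s})$, the choice $n=\lfloor k^{s/(1+\theta)}\rfloor$ gives the stated rate.

We turn to the alternative. The demiclosedness principle [4] states that if $P$ is nonexpansive, $v_n\rightharpoonup v$ and $v_n-Pv_n\to0$, then $Pv=v$. By (7), all weak cluster points of $\{x_k\}$ belong to $F$.

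Choose a weakly convergent subsequence along which $f(x_k)\to\mu$, and call its limit $\xi$. Since $f$ is weakly lower semicontinuous,
$$\inf(f,F)\le f(\xi)\le\mu .$$
If $\mu=\inf(f,F)$, this is case (a).

Suppose that $\mu>\inf(f,F)$. As in [19, Lemma 2], every $x\in F$ satisfies
$$\|x_k-x\|^2\le\|x_{k-1}-a_kl_k-x\|^2\le\|x_{k-1}-x\|^2-2a_k\big(f(x_{k-1})-f(x)-a_kL^2/2\big).$$
If $c+\delta<\mu$, then $f(x_{k-1})-c-a_kL^2/2\ge\delta$ for all large $k$. This proves (8). Choosing $c\in(\inf(f,F),\mu)$ and summing (8) for one $x\in F$ with $f(x)\le c$ shows that $\sum_ka_k<\infty$. Thus (b) holds.

Finally, if $\sum_ka_k<\infty$, then $\|x_k-z\|$ converges for every $z\in F$. For any two weak cluster points $\xi,\xi'\in F$, the sequence $\langle x_k,\xi-\xi'\rangle$ therefore converges, which forces $\xi=\xi'$. Theorem 5 is proved.

## 7. Proof of Theorem 6

Assertion (i) is contained in Theorem 1.

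For (ii), let $P_1$ and $P_2$ be the projections onto $[-1,1]\times\{0\}$ and onto the diagonal of $\mathbb R^2$. Use the string $(1,2)$ and $f(\xi_1,\xi_2)=-\xi_1$. Then $x_k=(s_k,s_k)$, where $s_0=0$ and
$$\|x_k-P_1x_k\|=s_k=\tfrac12\min\{1,s_{k-1}+a_k\}\ge a_k/2 .$$

It remains to prove (iii). Put $\sigma(k)=a_1+\dots+a_k$. There are infinitely many integers $\nu$ with
$$\sigma((\nu+16)^2)\le\tfrac98\,\sigma(\nu^2). \tag{10}$$
Otherwise $\sigma((\nu_0+16i)^2)$ would grow exponentially in $i$ for some $\nu_0$, whereas $\sigma(k)\le k$.

*The mappings.* Integers $J_n$ and positive numbers $b_n$ will be chosen below. Let $X$ be the Hilbert sum of the spaces $\mathbb R^{J_n+1}$, $n\ge1$, and write $x^n$ for the $n$th component of $x$. Let $P_1,P_2,P_3,P_4$ act on each component as the mappings $T_1,T_1^*,T_2,T_2^*$ of Lemma 4. Let $P_5$ be the projection onto $B(0,3)$. Put $f(x)=-\langle b,x\rangle$, where the $n$th component of $b$ is $b_nu_{J_n}$.

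Each iteration uses one of the strings
$$(1,2,3,4,5),\qquad(1,2,3,4,1,5),\qquad(1,2,3,4,3,5).$$
Before the application of $P_5$, they act on each component as $D$, $T_1D$ and $T_2D$, respectively.

Let $v_k$ be the vector to which $P_5$ is applied at iteration $k$, and put $\kappa_n=\cos^2\omega_{J_n}$. The mapping $P_5$ multiplies $v_k$ by a number in $(0,1]$. Hence, for $x_0=0$ and any choice of the strings,
$$\|x_k^n\|\le\|v_k^n\|\le h_n(k):=b_n\sum_{i=1}^k\kappa_n^{k-i+1}a_i\le b_n\sigma(k). \tag{11}$$
The function $h_n$ is determined by $J_n$ and $b_n$. Since $\kappa_n<1$ and $a_k\to0$, we have $h_n(k)\to0$ as $k\to\infty$.

*The parameters and the control.* We choose $J_n$, $b_n$ and times $s_n<t_n<t_n'$ by induction, starting with $t_0'=0$. First choose $s_n>t_{n-1}'$ such that
$$\sum_{j<n}h_j(k)\le1\quad\text{for all }k\ge s_n. \tag{12}$$
Since $\sigma(k)\to\infty$, there is $\nu\ge32$ satisfying (10), $\nu^2>s_n$ and $\sigma(s_n)\le2^{-n-4}\sigma(\nu^2)$. Put
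$$t_n=\nu^2,\qquad b_n=1/\sigma(t_n),$$
and choose $J_n$ with $8\nu\le n_{J_n}<16\nu$.

Let $t_n'-t_n$ be the number of factors in the product $G$ of Lemma 4 for $J=J_n$. It is less than $32\nu$. For $t_n<k\le t_n'$, use the strings corresponding to these factors, in the order in which they are applied. At all times outside these intervals, use $(1,2,3,4,5)$.

By construction and (10),
$$b_n\sigma(s_n)\le2^{-n-4},\qquad b_n\sigma(t_n')\le\tfrac98,\qquad \kappa_n^{t_n}\ge1-t_n\omega_{J_n}^2\ge\tfrac{15}{16}. \tag{13}$$
In particular, $b_n\le2^{-n-4}/a_1$, so $b\in X$.

*The residual.* Let $s_n<k\le t_n'$. By (11)–(13),
$$\|v_k\|\le1+\tfrac98+\sum_{j>n}2^{-j-4}<3 .$$
Thus $x_k=v_k$ throughout this interval. It follows that
$$x^n_{t_n}=D^{t_n-s_n}x^n_{s_n}+b_n\sum_{k=s_n+1}^{t_n}\kappa_n^{t_n-k+1}a_k\,u_{J_n}.$$
Since $b_n\sigma(t_n)=1$, relations (11) and (13) give
$$\|x^n_{t_n}-u_{J_n}\|\le2b_n\sigma(s_n)+\tfrac1{16}\le\tfrac18 .$$

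During the iterations $t_n<k\le t_n'$, the perturbations of the $n$th component have total norm $b_n(\sigma(t_n')-\sigma(t_n))\le1/8$. Therefore
$$\|x^n_{t_n'}-u_0\|\le\|x^n_{t_n'}-Gx^n_{t_n}\|+\|x^n_{t_n}-u_{J_n}\|+\|Gu_{J_n}-u_0\|\le\tfrac38 .$$
By the third property in Lemma 4,
$$\|x_{t_n'}-P_1x_{t_n'}\|\ge\tfrac58\sin\frac{\pi}{512}\qquad\text{for every }n .$$
Hence (7) fails.

In (ii) and (iii), all the mappings are firmly nonexpansive and fix the origin. Every string contains all the indices, including one whose mapping has bounded range, and $f$ is Lipschitz. Thus the remaining assumptions of [19, Theorem 5] hold. Theorem 6 is proved.

## 8. Conclusions

The superiorization alternative, together with convergence of the residuals to zero, holds for arbitrary nonexpansive mappings with a common fixed point when the strings satisfy (C) with $A=\varnothing$, the subgradients are bounded and the step sizes are summable. Summability is necessary for a guarantee covering the whole class of problems in [19]. For gradient mappings or periodic controls, with bounded iterates, the exact requirement is that the step sizes tend to zero. Nonsummable step sizes then force the minimizing case.

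Some questions are not settled here. For nonperiodic strings, we have shown that (C) is necessary only for the uniform bound of Theorem 1. We do not claim that the exponent in Theorem 3 is optimal. For nonsummable step sizes, we obtain weak convergence to a minimizer only along a subsequence.
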